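# Rotation averaging and the fragility of the convex hull property

Claude

*Autonomous unpublished manuscript*

***Abstract*— A convex subset of SO(3) contains the Karcher mean of any rotations chosen from it. We show that this property is exceptional. In SO(n), n ≥ 5, there are three weighted rotations in the interior of a compact convex set whose global means all lie outside the set. Such triples exist in every complete locally symmetric manifold that is not simply connected and whose universal cover is irreducible of rank at least two. They also exist for an open dense set of metrics near the angular metric of SO(3), and for an open dense set of metrics on every closed surface. The standard metric of SO(4) is left undecided.**

## I. INTRODUCTION

A mean of weighted points in a Riemannian manifold is a global minimizer of the weighted sum of squared distances to them. The usual guarantees on its location assume that the points lie in a small ball; see Karcher [8], Kendall [9], Groisser [4], Afsari [1] and, for metric spaces, Boukhateb et al. [2].

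Hartley, Trumpf and Dai [5] found that no ball is needed in SO(3): every convex set contains the means of its points (see also [6]). Mixon et al. [13] have a related result for flat orbit spaces.

The same holds in every complete manifold of constant curvature $\kappa$ that is not simply connected. Indeed, Lang and Schroeder [11] extend any 1-Lipschitz map from a subset of a space of curvature at least $\kappa$ into a complete CAT($\kappa$) space, provided its image has diameter at most $\pi/(2\sqrt\kappa)$ when $\kappa>0$. This retracts the manifold onto each compact convex set without increasing distances.

It is natural to suspect that convexity alone is responsible, and that the theorem of [5] holds at least in all rotation groups. We show that it does not. Our main contribution is a pair of curvature obstructions at the cut locus (Theorem 1). They rule out the property in the following cases.

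- It fails in every complete, non-simply connected quotient of an irreducible symmetric space of rank at least two, compact or not (Theorem 2). This includes SO(n) for $n\ge5$.
- It fails for generic metrics on closed surfaces. In higher dimensions it fails for generic metrics on a closed manifold whose injectivity radius is below the curvature bound $\pi/\sqrt{\max\sec}$ (Theorem 3). This includes generic small perturbations of SO(3).

The closest earlier counterexample known to us is Kendall's propeller [10], a specially built surface, which concerns uniqueness rather than location.

The difficulty is to prove that the hull of the data is convex. Hulls of three points are not explicit, and Lytchak and Petrunin [12] showed that their tangent cones open up under the Jacobi operator. Following the idea of weak convexity in [5], we first build the hull from geodesics that need not be shortest. We then control it to every polynomial order.

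## II. MEANS AND CUT POINTS

Manifolds are smooth, connected and complete. For points $y_i$ with weights $w_i>0$, the cost function is $F=\sum w_i\,d(\cdot,y_i)^2$.

*Definition 1:* A set $C\subset M$ is *convex* if any two of its points are joined by exactly one shortest geodesic of $M$, and this geodesic lies in $C$. An *escaping triple* consists of three weighted points in the interior of a compact convex set that contains none of their means.

Escape persists under small changes of points and weights. The weights can therefore be taken rational and replaced by repetitions.

Write $R_v=R(\cdot,v)v$ for the Jacobi operator.

*Definition 2:* A geodesic $\gamma:[0,1]\to M$ is *tame* if some smooth positive function $\varphi$ satisfies $\varphi''+\kappa\varphi<0$, where $\kappa(t)$ is the largest eigenvalue of $R_{\dot\gamma(t)}$ on $\dot\gamma(t)^\perp$. Points $x,y$ form a *simple cut pair* if exactly two shortest geodesics $\gamma_1,\gamma_2$ run from $x$ to $y$, and both are tame.

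By Sturm comparison, a tame geodesic has no conjugate points. On a surface the converse holds. In any dimension, $\kappa<\pi^2$ implies tameness.

Fix a simple cut pair at distance $\ell$, and put
$$A_i=\dot\gamma_i(0),\qquad Z=\tfrac12(A_1-A_2),\qquad B=\tfrac12(A_1+A_2).$$
Near $(x,y)$ we have $d^2=\min(E_1,E_2)$, where $E_i$ is the smooth squared length of the geodesic close to $\gamma_i$. Let $\Phi=E_2-E_1$.

By first variation, $\Phi$ increases at a positive rate when either endpoint moves inwards along $\gamma_1$. In particular, after a small change of $x$ or of the metric, moving $y$ slightly restores a simple cut pair.

For $0<t<1$, let $H_i(t)$ be the Hessian at $x$ of $\frac12d(\cdot,\gamma_i(t))^2$. Let $H_i(1)$ be that of $\frac12E_i(\cdot,y)$. For $v\perp Z$ put
$$Q_t(v)=\langle v,(H_2(t)-H_1(t))v\rangle .$$
Then
$$\Phi(\exp_x sv,\,y)=Q_1(v)s^2+O(s^3).\tag{1}$$
Expanding the index form for small $t$ gives
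$$Q_t(v)=\tfrac43t^2\langle R(v,Z)B,v\rangle+O(t^3).\tag{2}$$
On a surface with Gauss curvature $K$, this term vanishes and
$$Q_t(v)=\tfrac16t^3\,dK(Z)\,|v\wedge A_1|^2+O(t^4).\tag{3}$$

In a locally symmetric space, $H_i(t)=G(t^2R_{A_i})$, where
$$G(\lambda)=\sqrt\lambda\cot\sqrt\lambda=1-\lambda f(\lambda),\qquad f(\lambda)=\sum_{j\ge1}\frac{2}{j^2\pi^2-\lambda}.$$
On $(-\infty,\pi^2)$, the function $G$ is strictly decreasing and strictly concave, and $f'>0$. Near zero, $G(\lambda)=1-\lambda/3-\lambda^2/45+O(\lambda^3)$.

## III. WEAKLY CONVEX HULLS

Write $\gamma=\gamma_1$. Since $\gamma$ has no conjugate points, any $p,q$ close to $\gamma$ are joined by a unique geodesic $[p,q]$ close to a subsegment of $\gamma$. It depends continuously on $p$ and $q$.

Call a set close to $\gamma$ *$\gamma$-convex* if it contains $[p,q]$ whenever it contains $p$ and $q$. As with weak convexity, $[p,q]$ need not be shortest. Intersections of $\gamma$-convex sets are $\gamma$-convex.

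We use Fermi coordinates $(t,u)$ along a geodesic, with $u$ the normal coordinate. All Christoffel symbols are then $O(|u|)$, and the normal part of $\Gamma_{tt}$ is $R_{\dot\gamma}u+O(|u|^2)$.

*Lemma 1:* The geodesic $\gamma$ has arbitrarily small compact $\gamma$-convex neighbourhoods.

*Proof:* Extend $\gamma$ and $\varphi$ slightly. For small $r,\delta>0$ put
$$T=\{\,|u|\le r\varphi(t),\quad |u|^2-\delta\le t\le1+\delta-|u|^2\,\}.$$
Consider a unit speed geodesic tangent to the side $|u|=r\varphi$. Let $u'_\perp$ be the part of $u'$ orthogonal to $u$. At the point of tangency,
$$(|u|-r\varphi)''\ \ge\ \frac{|u_\perp'|^2}{r\varphi}-r(\varphi''+\kappa\varphi)\,t'^2-O\big(r|u'_\perp|(|t'|+|u'_\perp|)+r^2t'^2\big).$$
This is positive for small $r$.

For a geodesic tangent to either end of $T$, we have $t'=O(|u||u'|)$. The defining function of that end then has second derivative $(2+O(r))|u'|^2>0$.

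So no geodesic touches $\partial T$ from inside. Among pairs of interior points, those for which $[p,q]$ stays in the interior thus form a set that is open, closed and non-empty. The interior is connected, so this set contains all pairs. Now pass to the closure. ∎

*Lemma 2 (Control of the hull):* Fix an integer $m\ge2$ and a unit speed geodesic $\sigma$ with $\sigma(0)=x$. For small $\eta>0$, let $S\subset\sigma([-\eta,\eta])$ be a closed segment, and let $y'\in\gamma$ be within distance $\eta$ of $y$. Let $C$ be the smallest closed $\gamma$-convex set containing the $\eta^m$-neighbourhood of $S\cup\{y'\}$.

Then $C$ tends to $\gamma$ as $\eta\to0$. Moreover, there is a constant $c_0$ such that, for small $\eta$, the set $C$ is convex whenever
$$\Phi(\cdot,y')>c_0\eta^m\quad\text{on }S.$$

*Proof:* The convergence follows from Lemma 1.

Use Fermi coordinates $p=(s,u)$ along $\sigma$ in a small fixed ball $U$ about $x=0$. Choose a closed convex cone $\Lambda$ with $A_1$ in its interior, so narrow that $\Phi$ increases along its directions near $(x,y)$. We claim that
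$$C\cap U\ \text{ lies within }O(\eta^m)\text{ of }\ S+\Lambda.\tag{4}$$

Let $\mathcal L$ be a small bounded open neighbourhood of the set of unit linear forms that are non-negative on $\Lambda$. After shrinking $U$, the convergence of $C$ gives
$$\lambda(p)\ge c_1|p|-o(1)\qquad(p\in C\cap U,\ \lambda\in\mathcal L),\tag{5}$$
with $c_1>0$. Define the defect
$$e_\lambda(p)=\min_S\lambda-\lambda(p).$$
By separation, (4) follows once $e_\lambda\le O(\eta^m)$ on $C\cap U$, uniformly on compact subsets of $\mathcal L$. By (5), the defect is at most $o(1)$.

Suppose the defect is at most $\delta$ for all forms in a neighbourhood of a compact set $\mathcal L'\subset\mathcal L$, where $\eta^m\le\delta=o(1)$. Take $\lambda\in\mathcal L'$. Adding a small form in $u$ to $\lambda$ does not change its values on $S$. Hence
$$e_\lambda(p)+c_2|u|\le\delta\tag{6}$$
on $C\cap U$, with $c_2>0$. For a large constant $D$, consider
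$$\psi(p)=e_\lambda(p)+D\delta(|p|^2-4\eta^2)-c_3\eta^m .$$
Here $c_3$ is chosen so that $\psi\le0$ on the $\eta^m$-neighbourhood of $S$.

At a point of $C\cap U$ where $\psi>0$, inequality (5) gives $|p|=o(1)$. Then (6) gives $c_2|u|\le2\delta$. The Euclidean Hessian of $\psi$ is $2D\delta I$, and the Christoffel correction is $O(|u|)=O(\delta)$, with a constant independent of $D$ for small $\eta$. So $\psi$ is strictly convex at all such points, if $D$ is large enough.

Remove these points from $C$. They are far from $\partial U$, so the remainder is closed. It is also $\gamma$-convex, since $\psi$ cannot have a positive interior maximum along a geodesic in $C$. It still contains the generating set, so by minimality nothing was removed.

Thus the defect on $\mathcal L'$ is at most $O(\delta\eta^2+\eta^m)$. Repeating this step $m$ times, on nested compact sets of forms, proves (4).

The same argument applies in a ball $V$ about $y$, with Fermi coordinates along $\gamma$ and with $\{y'\}$ in place of $S$. It places $C\cap V$ within $O(\eta^m)$ of $y'+\Lambda'$, where $\Lambda'$ is a narrow cone about $-\dot\gamma(1)$. As $\Phi$ increases along both cones,
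$$\Phi(p,q)\ge\min_S\Phi(\cdot,y')-O(\eta^m)\qquad(p\in C\cap U,\ q\in C\cap V).$$
Under the stated hypothesis this is positive. So $[p,q]$ is the only shortest geodesic for these pairs.

All remaining pairs in $C$ are close to a compact family of proper subsegments of $\gamma$. Such subsegments end before the cut locus,so the same conclusion holds for them. ∎

## IV. THE MAIN RESULTS

*Theorem 1 (Two obstructions):* Let $x,y$ be a simple cut pair in $M$, let $v\perp Z$ be non-zero, and put $\sigma(s)=\exp_x sv$. Then $M$ has an escaping triple in each of the following cases.

1) $Q_1(v)\,Q_t(v)<0$ for some $t\in(0,1)$.

2) $M$ is locally symmetric, $\Phi(\sigma(s),y)=\chi s^3+O(s^4)$ with $\chi>0$, and
$$\langle A_2,R_vA_2\rangle=\langle A_1,R_vA_1\rangle,\qquad \langle A_2,R_v^2A_2\rangle>\langle A_1,R_v^2A_1\rangle .$$

*Proof:* Normalize $|v|=1$.

1) Label the geodesics so that $Q_1(v)>0>Q_t(v)$. Take $S=\sigma([-\eta,\eta])$, $y'=\gamma_1(1-\eta^3)$ and $m=4$. By (1), $\Phi(\cdot,y)\ge0$ on $S$. So $\Phi(\cdot,y')$ is at least a positive multiple of $\eta^3$ there, and the hull $C$ of Lemma 2 is convex.

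Give each of $\sigma(\pm\eta)$ the weight $(1-t)/2$, and give $y'$ the weight $t$. As $\eta\to0$, the cost tends to $(1-t)d(\cdot,x)^2+t\,d(\cdot,y)^2$. This function is at least $t(1-t)\ell^2$ everywhere, and on $\gamma_1$ it attains that value only at $\gamma_1(t)$.

Minimizers of $F$ on $C$ therefore tend to $\gamma_1(t)$. Expanding in $\eta$ gives
$$\min_CF\ge t(1-t)\ell^2+(1-t)\eta^2\langle v,H_1(t)v\rangle+o(\eta^2),$$
$$F(\gamma_2(t))= t(1-t)\ell^2+(1-t)\eta^2\langle v,H_2(t)v\rangle+o(\eta^2).$$
Since $Q_t(v)<0$, no mean lies in $C$.

2) Put $\mu=\eta^9$ and $w=\eta^{13}$. Take $S=\sigma([-\mu,\eta])$, $y'=\gamma_1(1-\eta^{26})$ and $m=27$. On $S$ we have $\Phi(\cdot,y)\ge-O(\mu^3)=-O(\eta^{27})$. So $\Phi(\cdot,y')$ is at least a positive multiple of $\eta^{26}$, and again $C$ is convex.

Use the cost $F=F_0+w\,d(\cdot,y')^2$, where
$$F_0=\frac{\eta\,d(\cdot,\sigma(-\mu))^2+\mu\,d(\cdot,\sigma(\eta))^2}{\eta+\mu}.$$
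The gradient of $F_0$ vanishes at $x$, and half its Hessian there is
$$L=\frac{\eta\,G(\mu^2R_v)+\mu\,G(\eta^2R_v)}{\eta+\mu}.$$
The expansion of $G$ gives
$$L^{-1}=I+\frac{\mu\eta}{3}R_v+\frac{\mu\eta^3}{45}R_v^2+O(\mu\eta^5).$$
Since $|A_1|=|A_2|$, the hypotheses imply
$$\langle A_2,L^{-1}A_2\rangle-\langle A_1,L^{-1}A_1\rangle\ge c_4\eta^{12},\qquad c_4>0.\tag{7}$$

For small $\eta$ we have $F_0\ge F_0(x)+\frac12d(\cdot,x)^2$ on $C$. A minimizer of $F$ on $C$ is thus of the form $\exp_x\xi$ with $|\xi|=O(w)$. Its squared distance to $y'$ is given by $E_1$, so its cost is
$$F_0(x)+w\ell^2+\langle\xi,L\xi\rangle-2w\langle A_1,\xi\rangle+O(\eta^{39}).$$
Hence
$$\min_CF\ge F_0(x)+w\ell^2-w^2\langle A_1,L^{-1}A_1\rangle-O(\eta^{39}).$$
At $z=\exp_x(wL^{-1}A_2)$ we use $d^2\le E_2$ instead, and obtain
$$F(z)\le F_0(x)+w\ell^2-w^2\langle A_2,L^{-1}A_2\rangle+O(\eta^{39}).$$
By (7), $\min_CF-F(z)\ge c_4\eta^{38}-O(\eta^{39})>0$. ∎

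In higher rank, one of these obstructions is always present near the midpoint of a suitable shortest loop.

*Theorem 2 (Locally symmetric spaces):* Let $M$ be a complete locally symmetric manifold with universal cover $X\times Y$. Assume that $X$ is irreducible of rank at least two; $Y$ may be a point. Suppose the deck group preserves this splitting and acts non-trivially on $X$. Then $M$ has an escaping triple.

*Proof:* **A simple cut pair.** Choose a point $\tilde y$ of the cover whose $X$-coordinate is not fixed by the deck group. Let $\Gamma'$ be the stabilizer of that coordinate, and let $y$ be the image of $\tilde y$ in $M$.

Take a shortest loop at $y$ whose class is outside $\Gamma'$, and let $x$ be its midpoint. Its halves leave $x$ with velocities $Z$ and $-Z$.

Suppose another path from $x$ to $y$ has length at most $|Z|$. With one of the halves, it forms a loop whose class is outside $\Gamma'$. This loop is also shortest, hence smooth at $x$, so the path is the other half. Thus the halves are the only shortest geodesics from $x$ to $y$.

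The whole loop lifts to a shortest geodesic, so $R_Z\le\pi^2/4$. Both halves are therefore tame.

The $X$-component of $Z$ is non-zero. All variations below are tangent to $X$, so the $Y$-component contributes nothing and we discard it.

**Root vectors.** We use the standard structure theory [7]. Let $\mathfrak g=\mathfrak k+\mathfrak p$ be the Cartan decomposition belonging to $X$ or to its noncompact dual, with involution $\theta$. On $\mathfrak p$ we have $R_v=\varsigma(\operatorname{ad}v)^2$, where $\varsigma=1$ if $X$ is compact and $\varsigma=-1$ otherwise. We use the inner product on $\mathfrak g$ that extends the metric and makes $\operatorname{ad}\mathfrak p$ symmetric and $\operatorname{ad}\mathfrak k$ skew.

Choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ containing $Z$, and identify roots with vectors in $\mathfrak a$. Order the roots so that $Z$ is dominant. Some simple root $\alpha$ has $\rho:=\alpha(Z)>0$. By irreducibility and the rank assumption, some simple root $\beta$ has $h:=\langle\alpha,\beta\rangle<0$.

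Take non-zero root vectors $a+\hat a\in\mathfrak g_\alpha$ and $b+\hat b\in\mathfrak g_\beta$, with $a,b\in\mathfrak p$ and $\hat a,\hat b\in\mathfrak k$. For $W\in\mathfrak a$,
$$[W,a]=\alpha(W)\hat a,\qquad [W,\hat a]=\alpha(W)a,\qquad[\hat a,a]=|a|^2\alpha,$$
and likewise for $b$. Since $\alpha-\beta$ is not a root,
$$e:=[\hat a,b]=[a,\hat b],\qquad \hat e:=[a,b]=[\hat a,\hat b]$$
are the two parts of a root vector for $\alpha+\beta$. The Jacobi identity gives
$$|e|^2=|\hat e|^2=-\tfrac12h|a|^2|b|^2>0.\tag{8}$$

**Case A: $\beta(Z)>0$.** For a root $\nu$, write $g_\nu(t)=G(\varsigma t^2\nu(Z)^2)$. Then $g:=g_\beta(1)$ is positive, because in the compact case $\beta(Z)<(\alpha+\beta)(Z)\le\pi/2$.

Move $x$ for time $\tau$ within the hypersurface $\Phi(\cdot,y)=0$, with initial velocity $b$. In a parallel frame, the new initial vectors are
$$A_{1,2}=\pm Z-\tau gb+O(\tau^2).$$
Since $[\hat b,Z]=-\beta(Z)b$, these changes are infinitesimal rotations by multiples of $\operatorname{ad}\hat b$. Equivariance of the curvature tensor gives
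$$Q_t(v)=\frac{4\tau g}{\beta(Z)}\big\langle[\hat b,v],\,G(t^2R_Z)v\big\rangle+O(\tau^2).$$
Here $v\perp Z$ is corrected by $O(\tau^2)$ to remain orthogonal to $A_1-A_2$.

Take $v=W+b+ra+e$, with $W\in\mathfrak a\cap Z^\perp$ and $r\in\mathbb R$. The inner product above is then
$$\beta(W)\,|b|^2\big(1-g_\beta(t)\big)+r\,|e|^2\big(g_\alpha(t)-g_{\alpha+\beta}(t)\big).\tag{9}$$
As $Z$ is dominant and $h<0$, the vectors $Z$ and $\beta$ are not parallel. So $\beta(W)$ and $r$ can be prescribed freely.

As $t\to0$,
$$\frac{1-g_\beta(t)}{g_\alpha(t)-g_{\alpha+\beta}(t)}\longrightarrow\frac{\beta(Z)^2}{(\alpha+\beta)(Z)^2-\alpha(Z)^2}.$$
At $t=1$ the quotient has a different value, by strict concavity of $G$. Hence (9) at $t=1$ and (9) at a small $t$ are independent linear forms in $(\beta(W),r)$.

Choose $W$ and $r$ to give these forms opposite signs. For small $\tau$, Theorem 1(1) applies.

**Case B: $\beta(Z)=0$.** Now $Z$ and $b$ commute. Take $b$ small and move $x$ to $\exp_xb$. This gives a simple cut pair with, in a parallel frame,
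$$A_1=Z-b,\qquad A_2=-Z-b.$$
We verify Theorem 1(2) for $v=\beta+a+b$, which is orthogonal to $Z$.

*The quadratic term of $\Phi$ vanishes.* The operators $R_{Z\pm b}$ commute with $R_Z$ and agree on its kernel. That kernel contains $\beta+b$, while $a$ lies in another eigenspace. So
$$Q_1(v)=\langle a,(G(R_{Z+b})-G(R_{Z-b}))a\rangle .$$
Consider the automorphism of $\mathfrak g$ that multiplies each root space by $(-1)^j$, where $j$ is the coefficient of $\beta$ in the root. It commutes with $\theta$, fixes $Z$ and $a$, and reverses $b$. Therefore $Q_1(v)=0$.

*The cubic term is positive.* By continuity it suffices to treat $b=0$. Rescale so that $|\alpha|=|a|=1$. Then $\sigma$, $\gamma_1$ and $\gamma_2$ lie in the totally geodesic submanifold tangent to $\mathfrak a+\mathbb Ra$. Locally this is the product of a flat space and a surface of curvature $\varsigma$. The flat factor contributes no cubic term.

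In the surface, $\sigma$ has initial velocity $h\alpha+a$, and the two endpoints are $\exp(\pm\rho\alpha)$. Let $u(s)$ be the squared distance to either endpoint, and put $P=(h^2+1)u-u'^2/4$. The Hessian formula reads
$$u''=2(h^2+1)-2\varsigma f(\varsigma u)P.$$
Differentiating gives
$$u'''=-2(f'+f^2)(\varsigma u)\,u'P .$$
At $s=0$ we have $u=P=\rho^2$ and $u'=\mp2h\rho$. Thus
$$\chi=-\tfrac43h\rho^3\,(f'+f^2)(\varsigma\rho^2)>0 .$$

*The curvature conditions hold.* The bracket relations give
$$(\operatorname{ad}v)^2Z=-\rho\,(ha-|a|^2\alpha-e),$$
$$(\operatorname{ad}v)^2b=|\beta|^4b-|\beta|^2|b|^2\beta+(2|\beta|^2+h)e+[a,\hat e]+[b,\hat e].$$
The first formula shows that $\langle R_vZ,b\rangle=0$. This is the required equality.

In the second formula, $[a,\hat e]$ belongs to the roots $\beta$ and $2\alpha+\beta$, and $[b,\hat e]$ to the roots $\alpha$ and $\alpha+2\beta$. Also $\langle a,[b,\hat e]\rangle=-|e|^2$. Using (8), we find
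$$\langle A_2,R_v^2A_2\rangle-\langle A_1,R_v^2A_1\rangle=4\langle R_vZ,R_vb\rangle=8\rho\,|e|^2\,(h+2|\beta|^2).$$
This is positive, because the Cartan integer $2h/|\beta|^2$ is at least $-3$. ∎

Symmetry is not needed for the first obstruction. In the next theorem, metrics carry the $C^\infty$ topology, and $\pi/\sqrt{\max\sec}$ means $\infty$ when $\max\sec\le0$.

*Theorem 3 (Generic metrics):* On a closed manifold $M$ of dimension at least two, there is an open set $\mathcal F$ of metrics with escaping triples such that the following hold.

1) If $\dim M=2$, then $\mathcal F$ is dense.

2) If $\dim M\ge3$, then the closure of $\mathcal F$ contains every metric with $\operatorname{inj}M<\pi/\sqrt{\max\sec}$.

*Proof:* Let $\mathcal F$ consist of the metrics that satisfy the hypothesis of Theorem 1(1) at some simple cut pair. Simple cut pairs and strict inequalities persist, so $\mathcal F$ is open.

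We use a standard conformal perturbation. Let $\gamma_1,\gamma_2$ be distinct shortest geodesics from $x$ to $y$, and take a small sphere about $x$. Choose a function $u\ge0$, supported near the sphere, such that:

- $u$ vanishes on both geodesics and is positive elsewhere on the sphere;
- the Hessian of $u$ is positive definite normal to the geodesics at the two crossings.

Multiply the metric by $1+\epsilon u$, with $\epsilon>0$ small. Then $\gamma_1,\gamma_2$ become the only shortest geodesics. Their index forms gain a positive multiple of $\int\operatorname{Hess}u(J,J)$, so they are free of conjugate points.

Using only the part of $u$ near $\gamma_2$, we can also increase $\langle v,H_2(1)v\rangle$ strictly for any $v$ not parallel to $A_2$, while leaving $H_1(1)$ unchanged. We call this *raising*.

1) Let $x$ be a maximum point of $K$. Apply a small conformal factor equal to $\exp(\epsilon\, d(x,\cdot)^4)$ near $x$. This keeps $x$ critical and makes $\operatorname{Hess}K$ negative definite there.

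A point $y$ farthest from $x$ is reached by at least two shortest geodesics. The perturbation above makes $x,y$ a simple cut pair. By raising, we arrange that $Q_1(v)\neq0$ for a unit vector $v\perp Z$.

Now move $x$ to $\exp_x\tau Z$, adjusting $y$. For the new pair,
$$dK(Z)=\tau\operatorname{Hess}K(Z,Z)+O(\tau^2).$$
This takes either sign, while the sign of $Q_1$ stays fixed. By (3), the metric belongs to $\mathcal F$.

2) Take cut points $x,y$ at distance $\operatorname{inj}M$. The shortest geodesics between them are tame, hence non-conjugate, so there are at least two. Perturb the metric to make $x,y$ a simple cut pair.

We may assume $B\neq0$. Indeed, moving $x$ within $\Phi(\cdot,y)=0$ in a direction $v$ changes $2B$ at the rate $-(H_1(1)+H_2(1))v$. Raising makes this rate non-zero. Raising once more, we arrange that $Q_1(B)\ne0$.

Choose a non-zero vector $N$ orthogonal to $Z$ and $B$. Take normal coordinates $(z_1,z_2,z_3,\dots)$ at $x$ whose first three coordinate vectors are $Z,B,N$. The geodesics start along the rays $z_1=\pm z_2$ in the $(z_1,z_2)$-plane. Add to the metric a small multiple of
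$$(z_2^2-z_1^2)\,dz_1dz_3,$$
cut off near $x$. This tensor vanishes on both rays, and its value on $(\partial_2\pm\partial_1,\partial_2\pm\partial_1)$ vanishes identically. So both curves remain geodesics of the same length.

The addition changes $\langle R(B,Z)B,N\rangle$ by a non-zero amount. We may therefore assume that this number is non-zero. For $v=B+\tau N$,
$$\langle R(v,Z)B,v\rangle=\tau\langle R(B,Z)B,N\rangle+O(\tau^2).$$
This takes either sign, while $Q_1(v)$ keeps the sign of $Q_1(B)$. By (2), the metric belongs to $\mathcal F$.

All perturbations can be taken arbitrarily small, which proves the theorem. ∎

When location fails, so does uniqueness.

*Corollary 1:* If $C$ carries an escaping triple, then some three weighted points in its interior have at least two means.

*Proof:* We use two standard facts [3]. The interior of $C$ is convex. At a boundary point $p$, the vectors $\log_pq$ for interior points $q$ lie in an open half-space.

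Let $p$ minimize $F$ on $C$. Then $\langle\nabla F(p),\log_py_i\rangle\ge0$ for every $i$. Summing with weights gives $\sum w_i\log_py_i=0$. So $p$ is interior whenever the data are.

Now slide the data along geodesics to $y_1$, and compare the minimum of $F$ on $C$ with its minimum outside the interior of $C$. The first is larger at the start and smaller at the end. When they agree, there is one mean in the interior and another outside it. ∎

## V. ROTATION GROUPS

Equip SO(n) with the angular metric, for which $d(I,R)^2$ is the sum of the squared rotation angles of $R$.

### A. Dimension three

The angular metric of SO(3) has curvature $1/4$ and non-contractible loops of length $2\pi$. So every nearby metric satisfies the hypothesis of Theorem 3(2). The location theorem of [5] thus fails on an open dense subset of a neighbourhood of the angular metric.

### B. Dimension five and higher

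For $n\ge5$, the group SO(n) is an irreducible symmetric space of rank $\lfloor n/2\rfloor\geq2$ with non-trivial fundamental group. Theorem 2 and Corollary 1 give the following.

*Corollary 2:* For every $n\ge5$, there is a compact convex subset of SO(n) whose interior contains three weighted rotations with no mean in the set. Its interior also contains three weighted rotations with more than one mean.

The same conclusion holds for $\mathrm U(n)$ with $n\ge3$. It also holds for the Grassmannian of $k$-planes in $\mathbb R^n$, where $n\ge5$ and $2\le k\le n-2$.

In these examples, little cost is lost by staying inside the convex set. With more points in high dimension, the loss can be as large as curvature permits.

*Proposition 1:* For data in a compact convex set $C\subset\mathrm{SO}(n)$, we have $\min_CF\le2\min_{\mathrm{SO}(n)}F$. No smaller constant is valid for all $n$.

*Proof:* Normalize $\sum w_i=1$. At a mean, take shortest vectors $Y_i$ to the data. First variation gives $\sum w_iY_i=0$. Non-negative curvature gives $d(y_i,y_j)\le|Y_i-Y_j|$. Hence $\sum w_jF(y_j)\le2\min F$, which proves the bound.

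For a unit vector $\xi\in\mathbb R^k$, put
$$P(\xi)=(I-2\xi\xi^\top)\oplus(I-2\xi\xi^\top)\in\mathrm{SO}(2k).$$
This is a half-turn in one plane, so $d(I,P(\xi))=\pi$.

Suppose $\xi,\xi'$ make an angle $\omega<\pi/2$. Then $P(\xi)^{-1}P(\xi')$ rotates two planes by $2\omega<\pi$. The squared distance is $8\omega^2$, and the only shortest geodesic is the image of the arc from $\xi$ to $\xi'$. So $P$ maps each spherical simplex in the open positive orthant onto a convex set $C$.

Let the vertices approach the standard basis vectors, and give them equal weights. The function $\arccos^2$ is convex and decreasing, and $\frac1k\sum\xi_i\le k^{-1/2}$. Hence, in the limit,
$$\min_CF\ge8\arccos^2(k^{-1/2}).$$
This tends to $2\pi^2$ as $k\to\infty$, whereas $F(I)=\pi^2$. ∎

### C. Dimension four

Theorem 2 does not apply to $\mathrm{SO}(4)=(S^3\times S^3)/\pm$. Its bi-invariant metrics are given by the radii $r_1,r_2$ of the two spheres.

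*Proposition 2:* If $r_1\ne r_2$, then SO(4) has an escaping triple.

*Proof:* Let $\gamma_1$ sweep out the angles $\pi/2-\delta_1$ and $\pi/2+\delta_2$ in the two factors. Take $\delta_i>0$ small with $r_1^2\delta_1=r_2^2\delta_2$. Its endpoints form a simple cut pair, and $\gamma_2$ sweeps out the supplementary angles.

For $v=(v_1,v_2)$ normal to these geodesics in each factor,
$$Q_1(v)=\pi\big(|v_2|^2\tan\delta_2-|v_1|^2\tan\delta_1\big),$$
$$Q_t(v)=\tfrac{2\pi}3t^2\big(|v_2|^2\delta_2-|v_1|^2\delta_1\big)+O(t^4).$$
Since $\delta_1\neq\delta_2$ and $\tan\delta/\delta$ is strictly increasing, these have opposite signs for suitable $v$ and small $t$. Theorem 1(1) applies. ∎

We have not been able to settle the case $r_1=r_2$, which is the angular metric.

## VI. CONCLUSIONS

Convexity of a set does not by itself confine the means of its points. The property fails in every non-simply connected manifold quotient of an irreducible symmetric space of higher rank, and in particular in SO(n) for all $n\ge5$. On SO(3) it is destroyed by a generic small change of metric. In each case three weighted points suffice, and uniqueness of the mean fails as well. Among bi-invariant metrics on rotation groups, only the angular metric of SO(4) remains undecided.
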